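# Klein Bottles and the Minimum Nodal Density of Closed Hexagonal Quantum Networks on the Globe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly-regular architectures allow the resources of a quantum fibre-network to be estimated analytically. Their minimum nodal densities have been computed in the plane, although closed, boundary-free versions have been proposed as models of a planetary network. In this work we determine what closing the hexagonal architecture costs. We consider connected networks on a sphere of radius $R$ in which every node has six neighbours, linked nodes share two neighbours, and links have length at most $d$ and may cross. If the triangular cells must cover the sphere, the least nodal density as $d/R\to0$ is $(K+o(1))/d^2$, where $K=1.68575\ldots$ is the complete elliptic integral of the first kind with modulus $1/2$. This is 46% above the planar value. Asymptotically optimal networks are Klein bottles, and every other topology needs at least twice the planar density in this limit. If only a fraction of the sphere must be covered, the optimum switches from a folded torus to the Klein bottle at a fraction of about 73%.

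## I. Introduction

A quantum internet would distribute entanglement and secret keys across the planet [1]. Its basic obstacle is loss. A fibre of transmissivity $\eta$ carries at most $-\log_2(1-\eta)$ bits per use, by the Pirandola-Laurenza-Ottaviani-Banchi (PLOB) bound [2]. Networks overcome this limit, and their end-to-end capacity is given by a minimum cut [3]. Since every node is an expensive quantum device, the number of nodes per unit area is a central measure of cost.

For random networks, the relation between density and capacity has been studied in Refs. [4,5]. Harney and Pirandola gave an analytical treatment based on weakly-regular networks (WRNs) [6], and later extended it to imperfect repeaters [7]. They convert a target rate into a maximum link-length $d$, and then into a minimum nodal density $\xi/d^2$. Among their four architectures, the hexagonal one has the lowest critical density. Its constant is $\xi=2/\sqrt3$.

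This constant comes from a flat network with a boundary. For a planetary network, Ref. [6] proposes *genuine* weak-regularity, in which the network is closed over a sphere and no node violates the connectivity rules. Euler's formula forbids drawing a network of degree six on a sphere without crossings. Fibres can cross, however, so such networks do exist. Two questions follow. How sparse can a genuinely weakly-regular hexagonal network be if it spans the globe? And what shape does the best one have?

We answer both in the limit of links that are short compared with the radius, taking the area spanned by a network to be the union of its triangular cells. The optimal constant is

$$K=\int_0^{\pi/2}\frac{d\psi}{\sqrt{1-\frac14\cos^2\psi}}=1.68575\ldots \tag{1}$$

It is attained by rings of latitude closed with a cross-cap at each pole, which is a Klein bottle. The lower bound assumes no symmetry and also holds, with an explicit correction, at finite link-length.

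The closest geometric work that we know is that of Demaine, Demaine, Iacono and Langerman on wrapping a sphere in flat paper [8]. They discuss wrappings by a thin strip and by a $2\pi R\times\pi R$ rectangle, and our two constructions are closed versions of these. Paper cannot stretch in any direction, whereas a network constrains only three. This freedom lowers the rectangle's constant from $\pi/\sqrt3$ to $K$, and it is the main difficulty in the converse. Guth estimated, up to a constant factor, when a Riemannian sphere admits a degree-one contraction onto the round sphere [9]. Regular tilings of the torus and Klein bottle are classical [10]. Our proof borrows sweep-outs from Birkhoff [11], and the pairing of a centre of mass with a Poincaré inequality from Hersch [12]. To our knowledge, the sharp constant and the identification of the optimum are new.

Section II sets out the model. Section III describes the constructions and the main result, and Section IV evaluates it for the Earth. Formal statements and complete proofs are in the Supplementary Material.

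## II. Global Network Design

### A. Flooding Capacities and Link Thresholds

A quantum network is a finite graph $\mathcal N=(P,E)$ whose links are channels. A pure-loss fibre of length $d$ has capacity $-\log_2(1-10^{-\gamma d})$, with $\gamma=0.02$ per km [2]. For end-users $\boldsymbol i=\{\boldsymbol a,\boldsymbol b\}$, the flooding capacity $\mathcal C^m(\boldsymbol i,\mathcal N)$ is the least total capacity of a set of links separating them [3]. It cannot exceed the min-neighbourhood capacity $\mathcal C^m_{\mathcal N_{\boldsymbol i}}$, which is the smaller of the total capacities at the two users.

For the hexagonal architecture, Ref. [6] asks that every link have capacity at least $\mathcal C^m_{\mathcal N_{\boldsymbol i}}/18$. Equivalently, no link should be longer than

$$d=-\frac1\gamma\log_{10}\!\Big(1-2^{-\mathcal C^m_{\mathcal N_{\boldsymbol i}}/18}\Big). \tag{2}$$

The resulting guarantee is

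$$\tfrac59\,\mathcal C^m_{\mathcal N_{\boldsymbol i}}\le \mathcal C^m(\boldsymbol i,\mathcal N)\le \mathcal C^m_{\mathcal N_{\boldsymbol i}}. \tag{3}$$

We verify Eq. (3) directly for both of our constructions when $d/R$ is small. The design problem is then to respect Eq. (2) with as few nodes as possible.

### B. Closed Hexagonal Networks

We call a connected network *closed hexagonal* if every node has six neighbours and every two linked nodes have exactly two common neighbours. This is the genuinely weakly-regular class with $k=6$ and $\boldsymbol\lambda=\{2\}^{\cup6}$ in the notation of Ref. [6].

Its $n$ nodes may be placed anywhere on a sphere of area $A=4\pi R^2$. Three mutually linked nodes span a spherical triangle, called a *cell*. The network has *coverage* $\alpha$ if the union of its cells has area at least $\alpha A$. This is the notion of spanned area behind the planar value $2/\sqrt3$. Cells may overlap and links may cross.

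## III. Weakly-Regular Networks on the Sphere

### A. Folded Networks

The obvious way to close a hexagonal lattice is to join opposite sides, forming a torus. A long, thin torus can be flattened into a two-layer ribbon and wound over a polar cap. Almost all links can then have nearly full length, but the ground is covered twice. Coverage $\alpha<1$ is reached with about $(4\alpha/\sqrt3)A/d^2$ nodes.

### B. The Ring Network

There is a better way to cover the whole sphere. Choose an odd number $M\approx2\pi R/d$, and place $M$ equally spaced nodes on each of a sequence of parallels. Stagger successive rings by half a spacing. Link each node to its two neighbours in its own ring and to the two nearest nodes in each adjacent ring.

Stop at distance $d/2$ from each pole. A node in a final ring now lacks two links, so join it to the two nodes that face it across the pole. These links form a Möbius band at each pole. Every node then has a perfect hexagonal neighbourhood, and the whole network triangulates a Klein bottle.

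At latitude $\varphi$, the spacing within a ring is about $d\cos\varphi$. Successive rings can therefore be about $d\sqrt{1-\frac14\cos^2\varphi}$ apart. By Eq. (1) there are about $2KR/d$ rings, so that $n\approx KA/d^2$.

### C. Nodal Density

Our main result is that one of these two designs is always asymptotically optimal. Every closed hexagonal network with coverage $\alpha$ and links no longer than $d<\pi R/2$ satisfies

$$n\ \ge\ \min\Big\{\frac{4\alpha}{\sqrt3},\,K\Big\}\,\frac{A}{d^2}\,\cos^2\frac dR. \tag{4}$$

For each fixed $\alpha$, this is attained to leading order as $d/R\to0$. The two branches meet at

$$\alpha_*=\frac{\sqrt3K}{4}\approx0.730.$$

Beyond this point, the cheapest way to cover a fraction $\alpha$ of the sphere is to cover all of it.

For $\alpha>\alpha_*$ the limiting layout is also unique. Although every node obeys the same rules, an asymptotically optimal network must select a polar axis. Its limiting density profile is

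$$\rho(\varphi)=\frac{1}{d^2\cos\varphi\,\sqrt{1-\frac14\cos^2\varphi}}, \tag{5}$$

which equals the planar value only at the equator.

The converse starts from parity. If typical points lie in an even number of cells, every covered region is paid for twice. Otherwise the network wraps around the sphere, and some loop in it must be stretched around the widest part. For a Klein bottle, we follow the Fourier components of this loop towards the two cross-caps. The link constraints limit how quickly those components can change, and the least possible travel time gives $K$.

## IV. Comparison with Planar and Satellite Benchmarks

For full coverage, Eqs. (2) and (4) give the minimum mean density, to leading order in $d/R$:

$$\rho^{\min}_{\mathcal N}=K\gamma^2\Big[\log_{10}\!\Big(1-2^{-\mathcal C^m_{\mathcal N_{\boldsymbol i}}/18}\Big)\Big]^{-2}. \tag{6}$$

At one bit per network use, the critical density rises from the planar $2.28\times10^{-4}$ to $3.33\times10^{-4}$ nodes per km². Ref. [6] also estimates that a hexagonal network matches the daily key rate of one satellite at $1.49\times10^{-5}$ nodes per km². At the same link-length, a closed global network needs about $2.2\times10^{-5}$.

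The table gives leading-order node counts for the whole Earth, with $R=6371$ km.

| Design | $nd^2/A$ | One bit ($d\approx71$ km) | Satellite parity ($d\approx278$ km) |
|---|---|---|---|
| Planar estimate [6] | 1.155 | 116,000 | 7,600 |
| Closed optimum (Klein bottle) | 1.686 | 170,000 | 11,100 |
| Lower bound for every other closed hexagonal network | 2.309 | 233,000 | 15,200 |

Much of the excess is the price of allowing no exceptional nodes. To see this, subdivide the faces of a circumscribed icosahedron, as in Ref. [13], and project onto the sphere. Projection lengthens no link, and the icosahedron has area $1.207A$, so $nd^2/A\to1.393$. Twelve nodes of degree five thus remove more than half of the excess.

## V. Conclusion

We have found the asymptotically sparsest closed hexagonal networks on a sphere for every fixed coverage fraction. At full coverage they are Klein bottles, and they need 46% more nodes than the planar estimate.

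The result concerns this class of networks under the link threshold of Eq. (2). That threshold is a sufficient condition for good rates, so we do not claim that every network reaching a given rate needs this density. The exact constants for the honeycomb and Manhattan architectures of Ref. [6] remain open.

## References

[1] H. J. Kimble, Nature **453**, 1023 (2008).

[2] S. Pirandola, R. Laurenza, C. Ottaviani and L. Banchi, Nat. Commun. **8**, 15043 (2017).

[3] S. Pirandola, Commun. Phys. **2**, 51 (2019).

[4] Q. Zhuang and B. Zhang, *Quantum communication capacity transition of complex quantum networks*, arXiv:2011.07397.

[5] A. I. Fletcher, I. Pedone and S. Pirandola, *Free-Space Quantum Networks and Optimized Fiber-Reinforcement*, arXiv:2608.12636.

[6] C. Harney and S. Pirandola, *Analytical Methods for High-Rate Global Quantum Networks*, arXiv:2104.10701.

[7] C. Harney and S. Pirandola, *End-to-End Capacities of Imperfect-Repeater Quantum Networks*, arXiv:2207.05481.

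[8] E. D. Demaine, M. L. Demaine, J. Iacono and S. Langerman, Comput. Geom. **42**, 748 (2009).

[9] L. Guth, Geom. Funct. Anal. **15**, 1052 (2005).

[10] C. Thomassen, Trans. Amer. Math. Soc. **323**, 605 (1991).

[11] G. D. Birkhoff, Trans. Amer. Math. Soc. **18**, 199 (1917).

[12] J. Hersch, C. R. Acad. Sci. Paris A **270**, 1645 (1970).

[13] D. L. D. Caspar and A. Klug, Cold Spring Harb. Symp. Quant. Biol. **27**, 1 (1962).

---

# Supplementary Material

Section I converts a network into a map from a flat surface to the sphere, and settles every case except the Klein bottle. Section II proves the sharp inequality for Klein bottles. Section III gives the constructions and deduces the results of the main text.

Throughout we set $R=1$, and write $\operatorname{dist}$ for spherical distance. We also put

$$G(\psi)=\sqrt{1-\tfrac14\cos^2\psi},\qquad \nu_0=\frac{\pi}{2K}=0.93180\ldots$$

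## I. Closed Hexagonal Networks

### A. The Layout Map

**Definition 1** (Admissible network). Let $0<d<\pi/2$ and $0<\alpha\le1$. A finite, connected, simple graph with nodes placed on $S^2$ is *$(d,\alpha)$-admissible* if:

- every node has six neighbours;
- linked nodes have exactly two common neighbours and are at distance at most $d$;
- the union of its cells has area at least $4\pi\alpha$.

**Lemma 1.** *An admissible network with $n$ nodes has $2n$ triangles. Either they are the faces of link-disjoint four-cliques, or they triangulate a torus or a Klein bottle with six triangles at each node.*

**Proof.** There are $3n$ links, each in two triangles, so there are $2n$ triangles. The neighbours of a node induce a 2-regular graph on six vertices, which is a hexagon or two triangles.

Suppose some node has two triangles as its neighbourhood. Each of its neighbours lies in a four-clique, and hence has a neighbourhood of the same kind. By connectedness this holds everywhere, and each link lies in exactly one four-clique.

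Otherwise every neighbourhood is a hexagon. The triangles then form a closed connected surface of Euler characteristic $n-3n+2n=0$. ∎

Let $\Sigma$ be this surface or, in the first case, the disjoint union of the tetrahedral surfaces. Make each triangle equilateral with side $\bar d=d/\cos d$, so that

$$|\Sigma|=\tfrac{\sqrt3}{2}\,n\bar d^{\,2}.$$

Extend the node positions linearly over each triangle to $\tilde f:\Sigma\to\mathbb R^3$. On a triangle with a vertex at $\boldsymbol x$ we have $\langle\tilde f,\boldsymbol x\rangle\ge\cos d$, so $|\tilde f|\ge\cos d$. The *layout map* $f=\tilde f/|\tilde f|$ sends each triangle onto its cell. For a unit vector $e$ parallel to a side,

$$|\partial_ef|\le\frac{|\partial_e\tilde f|}{\cos d}\le1. \tag{S1}$$

We use the standard properties of the degree modulo two. It is a homotopy invariant, and it equals the parity of the number of preimages of almost every point. It is even for a map that is not onto, or that factors through an interval or a circle. Two maps to $S^2$ that are nowhere antipodal are homotopic.

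**Lemma 2.** *If $f$ has even degree, then $n\bar d^{\,2}\ge4\pi\cdot4\alpha/\sqrt3$. The degree is always even in the four-clique case.*

**Proof.** By Eq. (S1), the derivative of $f$ sends a unit equilateral triangle to a triangle with sides at most one. Its Jacobian is therefore at most one in absolute value. When the degree is even, almost every covered point has at least two preimages, so $|\Sigma|\ge8\pi\alpha$. In the four-clique case, each tetrahedron maps into an open hemisphere. ∎

### B. Loops and Tori

The next lemma is a quantitative form of the classical fact that a loop shorter than $2\pi$ lies in an open hemisphere.

**Lemma 3.** *Let $g:\mathbb R/L\mathbb Z\to S^2$ have speed at most one and mean $m\in\mathbb R^3$. For every $s$,*

$$\langle m,g(s)\rangle\ge\begin{cases}\frac2L\sin\frac L2>0,&L<2\pi,\\[2pt] \frac{2\pi}L-1,&L\ge2\pi.\end{cases}$$

**Proof.** Average the inequality $\langle g(s+r),g(s)\rangle\ge\cos\min(|r|,\pi)$ over $|r|\le L/2$. ∎

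**Lemma 4.** *If $\Sigma$ is a torus and $f$ has odd degree, then $n\bar d^{\,2}\ge3\pi^2>4\pi\cdot4/\sqrt3$.*

**Proof.** The flat torus $\Sigma$ is the plane modulo a lattice of periods. Consider the norm whose unit ball is the hexagon spanned by the six unit link directions. By Eq. (S1), $f$ is 1-Lipschitz for this norm.

Suppose a nonzero period has norm below $2\pi$. Let $m(p)$ be the mean of $f$ on the closed line through $p$ in that direction. Lemma 3 gives $\langle m(p),f(p)\rangle>0$. Thus $f$ is homotopic to $m/|m|$, which factors through the circle of parallel closed lines. This contradicts odd degree.

The open hexagon of circumradius $2\pi$ therefore contains no nonzero period. By Minkowski's convex body theorem, its area $6\sqrt3\pi^2$ is at most $4|\Sigma|$. ∎

### C. The Two Types of Klein Bottle

A flat Klein bottle is the quotient of the plane by a glide reflection and a translation perpendicular to its axis. Equivalently, it is the surface $B(L,H)$ obtained from the cylinder $(\mathbb R/L\mathbb Z)\times[0,H]$, with coordinates $(s,t)$, by identifying $s$ with $s+L/2$ on each boundary circle.

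The glide preserves the set of link directions, so its axis is parallel or perpendicular to one of them. Multiply the coordinate perpendicular to that link direction by $2/\sqrt3$. Then

$$LH=n\bar d^{\,2}.$$

The unit link directions become $(1,0),(\pm\frac12,1)$ in the first case, and $(0,1),(1,\pm\frac12)$ in the second. Equation (S1) and the parallelogram law give, almost everywhere,

$$\begin{aligned}\text{Type I:}&\quad |f_s|\le1,\qquad |f_t|^2+\tfrac14|f_s|^2\le1,\\ \text{Type II:}&\quad |f_t|\le1,\qquad |f_s|^2+\tfrac14|f_t|^2\le1.\end{aligned}\tag{S2}$$

In both types, every row $f(\cdot,t)$ and every column $f(s,\cdot)$ has speed at most one.

## II. Optimal Layouts of the Klein Bottle

In this section, $f:B(L,H)\to S^2$ is any Lipschitz map of odd degree satisfying one line of Eq. (S2). Let $m(t)$ be the mean of row $t$, and put $\nu=2\pi/L$.

### A. A Critical Row and a Critical Column

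**Lemma 5.**

*(a) We have $L\ge2\pi$, and $|m(t_*)|\le1-\nu$ for some $t_*$.*

*(b) We have $H\ge\pi$, and $\operatorname{dist}(f(s_*,0),f(s_*,H))\ge2\pi-H$ for some $s_*$.*

**Proof.** (a) Suppose that $\langle m(t),f(s,t)\rangle>-|m(t)|$ everywhere. Then $m$ never vanishes, and $f$ is nowhere antipodal to $m/|m|$. The latter factors through an interval, contradicting odd degree. Hence $\langle m,f\rangle=-|m|$ at some point, and Lemma 3 gives both claims.

(b) Let $D(s)$ be the distance between the ends of column $s$. Suppose that $D(s)<\min(\pi,2\pi-H)$ for all $s$. The midpoint $z(s)$ of the two ends is continuous and has period $L/2$. It therefore defines a map on $B(L,H)$ that factors through a circle. A column passing through $-z(s)$ would have length at least $2\pi-D(s)>H$, which is impossible. Thus $f$ is homotopic to $z$, again contradicting odd degree.

So $D(s_*)\ge\min(\pi,2\pi-H)$ for some $s_*$. Since $D\le H$, this forces $H\ge\pi$. ∎

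**For Lemmas 6–8 we assume that $LH\le4\pi K$.** Lemma 5 then gives

$$\pi\le H\le2K\nu,\qquad \nu_0\le\nu\le1. \tag{S3}$$

Put $\varepsilon=1-\nu$ and $\Delta=\nu-\nu_0$. Both are non-negative, $\varepsilon+\Delta<0.0682$, and $K\nu=\pi/2+K\Delta$.

### B. Reduction to a Curve

Let $\|\cdot\|$ be the root-mean-square norm in $s$. Decompose each row as

$$f(\cdot,t)=m(t)+o(t)+w(t),$$

where $o$ contains the odd Fourier modes and $w$ the nonzero even modes. Set $x=\|o\|$ and $y=\|w\|$. By Parseval's identity, $\Gamma=(x,m,y)$ is a Lipschitz curve on the unit sphere $S^4$, and

$$|\Gamma'|\le\|f_t\|,\qquad \nu^2Q\le\|f_s\|^2\le1,\qquad\text{where } Q:=x^2+4y^2. \tag{S4}$$

In particular $y\le1/(2\nu)<1$. We may thus define $v\ge0$, $X\in S^3$ and $\psi\in[0,\pi/2]$ by

$$y=\tanh v,\qquad X=(x,m)\cosh v=(\cos\psi,\ u\sin\psi),$$

where $u$ is a unit vector, arbitrary if $m=0$. Then $|\psi'|\le|X'|$, and

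$$|\Gamma'|^2=\frac{|X'|^2+v'^2}{\cosh^2v},\qquad Q=\frac{\cos^2\psi+4\sinh^2v}{\cosh^2v}. \tag{S5}$$

The boundary rows have period $L/2$, so $x=0$ and $\psi=\pi/2$ there. Write $X(H)=(0,a_+)$ and $X(0)=(0,a_-)$. The critical row divides the curve into two *arms*, of durations $T_+=H-t_*$ and $T_-=t_*$. We traverse each arm starting from $t_*$, and set $\psi_*=\psi(t_*)$.

**Lemma 6.** *We have $\psi_*\le1.03\,\varepsilon<0.071$. Moreover, there are numbers $h_\pm\ge\psi_*/2$ such that*

$$\operatorname{dist}\big(X(t_*),(0,a_\pm)\big)\ge\frac\pi2-h_\pm,\qquad \frac{h_++h_-}2\le(0.75+1.13\Delta)\,\psi_*.$$

**Proof.** At $t_*$ we have $Q=1-|m|^2+3y^2\le\nu^{-2}$ and $|m|\le\varepsilon$. Hence

$$y^2\le\tfrac13(\nu^{-2}-1+\varepsilon^2)<0.0522. \tag{S6}$$

It follows that $\sin\psi_*=|m|(1-y^2)^{-1/2}\le1.028\,\varepsilon$, and so $\psi_*\le1.03\,\varepsilon$.

Next consider a boundary row and any point $p$ on it. Its half-period is $r_0=L/4\in[\pi/2,K]$. By Lemma 3, the component of its mean along $p$ is at least $(\sin r_0)/r_0$. The perpendicular component has length at most

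$$\frac1{r_0}\int_0^{r_0}\sin\min(r,\pi/2)\,dr=\frac{1+r_0-\pi/2}{r_0}.$$

The angle between the mean and $p$ is therefore at most

$$\arctan\frac{1+K-\pi/2}{\sin K}<0.844.$$

Apply this at both ends of the critical column. By Lemma 5(b) and Eq. (S3), $\operatorname{dist}(a_+,a_-)\ge\pi-2K\Delta-1.688$. Consequently,

$$\tfrac12|a_++a_-|\le\sin(0.844+K\Delta)\le0.75+1.13\Delta.$$

Finally, put $k_\pm=\max\{\langle u(t_*),a_\pm\rangle,\frac12\}$ and $h_\pm=k_\pm\psi_*$. Then $k_++k_-\le\max\{\frac32,|a_++a_-|\}$, which gives the bound on the sum. The distance bound follows from

$$\langle X(t_*),(0,a_\pm)\rangle\le k_\pm\sin\psi_*\le\sin h_\pm.\qquad∎$$

### C. Type I

**Lemma 7.** *In type I, $H/2\ge K-1.67\,\varepsilon$.*

**Proof.** Equations (S2) and (S4) give $|\Gamma'|^2\le1-\nu^2Q/4$, while Eq. (S5) gives the identity

$$1-\frac Q4=\frac{G(\psi)^2}{\cosh^2v}. \tag{S7}$$

The ratio $(1-\nu^2Q/4)/(1-Q/4)$ is non-decreasing in $Q$, and $Q\le\nu^{-2}$. Therefore

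$$|X'|^2\le G^2\,\frac{1-\nu^2Q/4}{1-Q/4}\le\frac{G^2}{q^2},\qquad q:=\sqrt{\frac{4-\nu^{-2}}3}.$$

Along each arm, $\psi$ runs from $\psi_*$ to $\pi/2$. Since $0\le G^{-1}-1<0.155$, Lemma 6 yields

$$\frac{T_\pm}{q}\ge\int|X'|\,dt+\int(G^{-1}-1)|\psi'|\,dt\ge K-h_\pm-0.155\,\psi_*.$$

The mean of $h_+$ and $h_-$ is at most $0.83\,\psi_*$. Averaging over the two arms gives $H/2\ge q\,(K-1.02\,\varepsilon)$.

The function $q(\nu)$ is concave, with $q(1)=1$ and $q(\nu_0)>0.9743$. Hence $q\ge1-0.38\,\varepsilon$. The lemma follows because $0.38K+1.02<1.67$. ∎

### D. Type II

**Lemma 8.** *In type II, $H/2>K\nu$.*

**Proof.** The rows near the critical row are long, which forces them to advance slowly. We measure this delay, and then show that the even modes cannot recover it.

*Step 1: the delay.* Put $\psi_1=0.071$, $\psi_2=0.375$ and $b=3.14^2$. For $0\le\psi\le\psi_2$, define

$$\mu(\psi)=\tfrac12\big[1-\nu^2\cos^2\max(\psi,\psi_1)\big]^{-1/2}.$$

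Since $\nu\cos\psi_2>\sqrt3/2$, we have $\mu\ge1$.

Equations (S2) and (S4) give $|\Gamma'|^2\le4-4\nu^2Q$. Using Eq. (S5) and $16\nu^2-4>b$, we find for $\psi\le\psi_2$ that

$$|X'|^2+v'^2\le4(1-\nu^2\cos^2\psi)-(16\nu^2-4)\sinh^2v\le\mu^{-2}-bv^2. \tag{S8}$$

The function $\mu$ increases with $\nu$. Using $\sin\psi\le\psi$ and evaluating at $\nu=0.9318$, we obtain

$$\int_{\psi_1}^{\psi_2}\mu\,d\psi\ \ge\ \frac1{2\nu}\left[\operatorname{arsinh}\frac{\nu\psi}{\sqrt{1-\nu^2}}\right]_{\psi_1}^{\psi_2}\Bigg|_{\nu=0.9318}>\ 0.361.$$

Jensen's inequality then gives

$$\int_{\psi_1}^{\psi_2}\mu^3\,d\psi>\frac{0.361^3}{0.304^2}>\frac12.$$

On this interval, $\partial_\nu\mu=4\nu\cos^2\psi\,\mu^3\ge3\mu^3$. Hence the delay satisfies

$$I:=\int_{\psi_1}^{\psi_2}(\mu-1)\,d\psi\ge0.057+1.5\Delta. \tag{S9}$$

*Step 2: the first part of an arm.* Set $c(\psi)=0$ for $\psi\le\psi_1$, and otherwise

$$c(\psi)=\frac{\sqrt b}2\tanh\Big(\sqrt b\int_{\psi_1}^{\psi}\mu^3\Big).$$

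Then $c(\psi_2)>1.57\tanh1.57>1.42$. Writing $\dot c=dc/d\psi$ and using $\mu\ge1$, we have

$$0\le\dot c\le b\mu^3,\qquad 2\mu\dot c+4c^2\le b\mu^4.$$

Put $\zeta=b\mu^2v^2$. These bounds imply

$$(\mu+\dot c\,v^2)^2+4c^2v^2\le\mu^2(1+\zeta+\zeta^2).$$

The right-hand side of Eq. (S8) is $\mu^{-2}(1-\zeta)$. By the Cauchy–Schwarz inequality, almost everywhere while $\psi\le\psi_2$,

$$\mu|X'|+\big(c(\psi)v^2\big)'\le(\mu+\dot c\,v^2)|X'|+2cv|v'|\le\sqrt{1-\zeta^3}\le1.$$

Fix an arm, and drop the subscript $\pm$. Integrate from $t_*$ until $\psi$ first equals $\psi_2$. Let $\ell$ be the length travelled by $X$ during this time, and let $v_2$ be the final value of $v$. Since $\psi_*<\psi_1$, the time taken is at least

$$\ell+I+1.42\,v_2^2. \tag{S10}$$

*Step 3: the rest of the arm.* Put $r=\pi/2-h-\ell$. We claim that the remaining time is at least $r-1.42\,v_2^2$. This is trivial if $r\le0$, so suppose that $r>0$.

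Since $\ell\ge\psi_2-\psi_*$ and $h\ge\psi_*/2$, we have $r<\pi/2-0.339$, and hence $\frac12\tan r<1.42$. By Lemma 6, $X$ is still at distance at least $r$ from its endpoint. Let $v_e$ be the value of $v$ at that endpoint. The inner product of the current and final values of $\Gamma$ is at most

$$\frac{\cos r}{\cosh v_2\cosh v_e}+\tanh v_2\tanh v_e\le\sqrt{1-\frac{\sin^2r}{\cosh^2v_2}},$$

again by Cauchy–Schwarz. In type II we have $|\Gamma'|\le1$, so the remaining time is at least

$$\arcsin\frac{\sin r}{\cosh v_2}\ge r-\tan r\,\ln\cosh v_2\ge r-1.42\,v_2^2.$$

The first inequality uses the convexity of $z\mapsto\arcsin e^z$, and the second uses $\ln\cosh v\le v^2/2$. This proves the claim.

*Step 4: both arms.* Adding Eq. (S10) gives $T_\pm\ge\pi/2-h_\pm+I$. By Lemma 6,

$$\frac{h_++h_-}2\le1.03\,(0.0682-\Delta)(0.75+1.13\Delta)\le0.053-0.69\Delta.$$

Together with Eq. (S9), this yields

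$$\frac H2\ge\frac\pi2+0.004+2.19\Delta>\frac\pi2+K\Delta=K\nu.\qquad∎$$

### E. The Sharp Inequality

**Theorem 1.** *Let $f:B(L,H)\to S^2$ be a Lipschitz map of odd degree and of type I or II. Then $LH\ge4\pi K$. If equality holds, then the type is I, $L=2\pi$ and $H=2K$. Up to an isometry of the sphere, $f$ is then given by*

$$f(s,t)=(\cos\varphi\cos s,\ \cos\varphi\sin s,\ \sin\varphi),\qquad \int_0^{\varphi}\frac{d\psi}{G(\psi)}=t-K. \tag{S11}$$

**Proof.** Assume $LH\le4\pi K$. Lemma 8 contradicts Eq. (S3), so the type is I. Lemma 7 and Eq. (S3) give

$$K-1.67\,\varepsilon\le H/2\le K-K\varepsilon.$$

Since $K>1.67$, we obtain $\varepsilon=0$ and $H=2K$. Thus $LH=4\pi K$, which proves the inequality.

It remains to identify $f$. We now have $\psi_*=0$, and Eq. (S6) gives $v(t_*)=0$. By Eqs. (S2), (S4), (S5) and (S7),

$$\psi'^2\le|X'|^2+v'^2\le\cosh^2v\,\|f_t\|^2\le\cosh^2v\,\big(1-\tfrac14\|f_s\|^2\big)\le G^2.$$

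Each arm therefore lasts at least $K$, and so exactly $K$. This forces $\psi'=G$, and equality throughout the display, almost everywhere.

The first equality shows that $v\equiv0$ and that $u=a_\pm$ along each arm. The second shows that $o/x$ is independent of $t$ while $x>0$. The last shows that $o$ contains only first harmonics. Hence

$$f(s,t)=f(s,t_*)\cos\psi+a_\pm\sin\psi,$$

where the critical row is a unit-speed great circle. As $|f|=1$, each of $a_\pm$ is a pole of that circle. They are opposite poles because $f$ is onto. ∎

## III. Sparse Constructions and Nodal Densities

### A. Sparse Constructions

**Proposition 1** (Ring network). *As $d\to0$, there are $(d,1)$-admissible networks with $n=4\pi K/d^2+O(1/d)$.*

**Proof.** Let $M$ be the least odd integer with $M\ge2\pi/d$. Choose latitudes

$$-\tfrac\pi2+\tfrac d2=\varphi_0<\dots<\varphi_J=\tfrac\pi2-\tfrac d2$$

that are equally spaced in the variable $\int_0^\varphi d\psi/G$. Take $J$ least such that the spacing is at most $d(1-Cd)$, where $C$ is a constant fixed below. Then $J=2K/d+O(1)$, which gives the stated value of $n=M(J+1)$.

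Place node $(i,j)$, for $i\in\mathbb Z_M$, at latitude $\varphi_j$ and longitude $(2i+j)\pi/M$. Link it to $(i+1,j)$ and, if $j<J$, to $(i,j+1)$ and $(i-1,j+1)$. For $j=0$ and $j=J$, also link it to $(i+\frac{M\pm1}2,j)$.

Every interior neighbourhood is a hexagon. For small $d$, the neighbours of $(0,J)$ induce exactly the cycle

$$(1,J),\ (1,J-1),\ (0,J-1),\ (-1,J),\ (\tfrac{M-1}2,J),\ (\tfrac{M+1}2,J).$$

The other polar nodes are symmetric, so the network is closed hexagonal.

Links along a ring have length at most $2\pi/M\le d$. Links across a pole have length at most $d$. A link between rings has length $l$ given by

$$\sin^2\frac l2=\sin^2\frac{\varphi_{j+1}-\varphi_j}2+\cos\varphi_j\cos\varphi_{j+1}\sin^2\frac\pi{2M}.$$

Therefore

$$l^2\le d^2(1-Cd)^2G(\varphi_j)^2+\tfrac14d^2\cos^2\varphi_j+O(d^3),$$

with an absolute implied constant. This is at most $d^2$ for a suitable $C$ and all small $d$.

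To check coverage, temporarily replace the triangles across each pole by a fan from that pole. The layout map of the resulting triangulated sphere is within $O(d)$ of a homeomorphism given by latitude and longitude, so it is onto. The cell with vertices $i$, $i+1$ and $i+\frac{M+1}2$ in a final ring contains the pole, because its apex is opposite the midpoint of its base. It thus contains the fan triangle on $i$ and $i+1$. The actual cells therefore cover the sphere. ∎

**Proposition 2** (Folded network). *For fixed $\alpha<1$ and $d\to0$, there are $(d,\alpha)$-admissible tori with $nd^2/4\pi\to4\alpha/\sqrt3$.*

**Proof.** Fix $\alpha'\in(\alpha,1)$, and divide a polar cap of area $4\pi\alpha'$ into zones of a small width $\tau$. Each zone is the 1-Lipschitz image, by latitude and longitude, of a rectangle of height $\tau$ whose length is that of the zone's longest parallel. These rectangles have total area $4\pi\alpha'+O(\tau)$. Arrange that their ends map to one fixed meridian.

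To each end attach a rectangle $[0,\pi\tau/2]\times[0,\tau]$. Map it into the meridian by $(s,t)\mapsto t\cos(s/\tau)$, measured from one edge of the zone. This map is 1-Lipschitz, and it shrinks the end to a point. Join these points from zone to zone, and from the last zone back to the first, by rectangles mapped along the meridian through $s$ alone.

The added rectangles have total length $O(1)$. We obtain a flat cylinder of area $4\pi\alpha'+O(\tau)$. Doubling it along its boundary gives a rectangular torus of area $8\pi\alpha'+O(\tau)$, with a 1-Lipschitz map onto the cap.

Enlarge the sides of the torus by $O(d)$, so that it carries a triangular lattice of side $d$. Place the nodes by contracting to the original torus and applying the map. All links then have length at most $d$, and for small $d$ the network is closed hexagonal.

Almost every point of the cap has a preimage at which the map is a local diffeomorphism. The layout maps converge uniformly as $d\to0$, so a winding-number argument shows that each such point is eventually covered. By Fatou's lemma, the coverage eventually exceeds $\alpha$. Letting $\tau\to0$ and $\alpha'\to\alpha$ sufficiently slowly with $d$ proves the claim. ∎

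### B. Minimum Nodal Density

**Theorem 2.** *Every $(d,\alpha)$-admissible network satisfies*

$$\frac{nd^2}{4\pi}\ge\min\Big\{\frac{4\alpha}{\sqrt3},K\Big\}\cos^2d.$$

*If $nd^2/4\pi<(4\alpha/\sqrt3)\cos^2d$, then the network triangulates a Klein bottle and covers the whole sphere. For fixed $\alpha$, the least value of $nd^2/4\pi$ tends to $\min\{4\alpha/\sqrt3,K\}$ as $d\to0$.*

**Proof.** By Lemmas 1, 2 and 4, we have $n\bar d^{\,2}/4\pi\ge4\alpha/\sqrt3$ unless $\Sigma$ is a Klein bottle and $f$ has odd degree. In that case $f$ is onto, and Theorem 1 gives $n\bar d^{\,2}=LH\ge4\pi K$. Propositions 1 and 2 supply the matching upper bounds. ∎

**Corollary 1** (Uniqueness). *Fix $\alpha>\sqrt3K/4$. Consider $(d,\alpha)$-admissible networks with $d\to0$ and $nd^2/4\pi\to K$. They are eventually Klein bottles of type I. After suitable rotations, their normalised node distributions converge weakly to $d\theta\,d\varphi/(4\pi K\,G(\varphi))$, where $\theta$ is longitude and $\varphi$ is latitude.*

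**Proof.** By the proof of Theorem 2, the surfaces are eventually Klein bottles with layouts of odd degree, and $LH\to4\pi K$. Since $L\ge2\pi$ and $H\ge\pi$, both dimensions are bounded.

Rescale the domains to a fixed Klein bottle. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence of one type along which $L$, $H$ and $f$ converge. Odd degree survives the uniform limit. The convex constraints (S2) survive the weak limit of the derivatives. By Theorem 1, the type is I and the limit is Eq. (S11). The nodes equidistribute in $(s,t)$, which gives the stated distribution and Eq. (5). ∎

### C. End-to-End Performance

**Corollary 2.** *Take either construction above with $d$ sufficiently small, and any two end-users. If every link has capacity at least $\mathcal C^m_{\mathcal N_{\boldsymbol i}}/18$, then Eq. (3) holds.*

**Proof.** The upper bound follows by isolating a user. A cut with at least 18 links has capacity at least $\mathcal C^m_{\mathcal N_{\boldsymbol i}}$, so consider a cut with at most 17 links.

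Both networks are partitioned into lattice rings, and also into zigzag paths that meet each ring exactly once. For small $d$ there are more than 17 of each. All rings and paths that contain no cut link lie on the same side of the cut. The other side therefore has at most $17^2$ nodes.

Let $S$ be the connected component of this small side that contains an end-user. The shortest non-contractible cycle has arbitrarily many links as $d\to0$. Hence $S$ and its incident links lift to the planar lattice.

If $S$ is a single node, the cut contains all of that user's links. Otherwise $S$ contains two adjacent nodes, and so meets at least five lattice lines. Each line leaves $S$ in both directions, giving at least ten cut links. The cut then has capacity at least $\frac{10}{18}\mathcal C^m_{\mathcal N_{\boldsymbol i}}$. ∎
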